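# A short proof of the stability of ribbonless, summary and ancestral graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadeghi (2013) gave local algorithms that remove latent and selection variables from ribbonless, summary and ancestral graphs. He showed that $m$-separation in the generated graph describes the independence model after marginalisation and conditioning. We give a short, self-contained proof of this theorem. It fixes one set of nodes at which colliders are allowed, checks a single step of the algorithm, and makes two minimal choices. It needs no global description of the generated edges, no concatenation of connecting paths, and no rule for composing two runs of the algorithm.

## 1. Introduction

*Introduction and motivation.* When some variables of a directed acyclic graph are hidden and others are selected on, the remaining independences may not be those of any directed acyclic graph. MC graphs [2], ancestral graphs [4], summary graphs [10] and ribbonless graphs [6] were introduced to represent them. The main theorem of Sadeghi [6, Theorem 2] says that a local algorithm, applied to any ribbonless graph, generates a graph with exactly the marginal and conditional independence model. Theorems 4 and 6 of [6] say the same for summary and ancestral graphs.

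The proof in [6] rests on five other results: a description of the generated edges by paths, two lemmas on ancestors, a theorem on composing two runs of the algorithm, and a six-case concatenation lemma whose proof is left to the thesis [5]. We replace these by three short lemmas and use no outside result.

*Earlier work and borrowed ideas.* The closest earlier argument is that of Koster [2], who used walks instead of paths to simplify separation. His graphs have loops and a different separation criterion, so his result needs a further translation before it applies to the algorithm of [6]. Richardson and Spirtes [4, Theorem 4.18] treat ancestral graphs through inducing paths, and Wermuth [10] treats summary graphs by matrix operators. Walks are also used in [1, 11] for marginalisation in graphs without lines, and in [7] for chain mixed graphs. These later settings do not include all ribbonless graphs.

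We take the use of walks from [2]. Cutting out closed subwalks is standard; see, for example, [3, Lemma 2]. Moving a latent collider to an observed descendant is a familiar device for latent projections, which go back to [9]. Three further ideas come from [6] itself:

- allowing colliders at ancestors of lines and then bypassing them, from the proof of its Lemma 1;
- property (P1) below, which is a one-edge form of its Lemma 2;
- the edge substitutions for summary and ancestral graphs, from the proofs of its Theorems 4 and 6.

Our contribution is to arrange these around one fixed set of permitted colliders, so that the five supporting results are no longer needed.

*Structure of the paper.* Section 2 contains the definitions. Section 3 states the main theorem and deduces it from three lemmas. Section 4 extends it to summary and ancestral graphs, and Section 5 is a brief discussion. The remaining proofs are in the Appendix.

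## 2. Basic definitions and concepts

*Mixed graphs.* All graphs are finite and loopless. Each end of an edge is marked by an *arrowhead* or a *tail*, so an edge is a *line* $i-j$, an *arrow* $i\to j$, or an *arc* $i\leftrightarrow j$. Two nodes may be joined by several edges, but not by two with the same marks. We write $i\,{*}\!\!\to j$ for an edge with an arrowhead at $j$ and either mark at $i$.

*Walks and paths.* A *walk* is an alternating sequence of nodes and edges, in which each edge joins the nodes next to it. A *path* is a walk without repeated nodes, and a V is a path with three nodes. An occurrence of an inner node on a walk is a *collider* if both of its edges have an arrowhead there, and a *non-collider* otherwise.

Two walks between the same nodes are *endpoint-identical* if they have the same marks at their endpoints. If a stretch of a walk is replaced by an endpoint-identical walk, every retained occurrence keeps its status as collider or non-collider. To *bypass* a V is to replace it by an endpoint-identical edge.

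*Ancestors.* A walk is *direction-preserving* if it consists of arrows that all point forwards. If such a walk leads from $i$ to a different node $j$, then $i$ is an *ancestor* of $j$ and $j$ is a *descendant* of $i$. We write $\operatorname{An}_H(X)$ for the set $X$ together with its ancestors in $H$. A set $X$ is *ancestral* if $\operatorname{An}_H(X)=X$. Every descendant of a node outside an ancestral set is also outside that set.

*Ribbonless graphs and their subclasses.* For a graph $H$, let

$$R=\operatorname{An}_H\{v: v\text{ is an endpoint of a line or lies on a direction-preserving cycle}\}.$$

The graph is *ribbonless* if every collider V with inner node in $R$ has an endpoint-identical edge. A collider V that violates this is a ribbon in the sense of [6].

A *summary graph* has no direction-preserving cycle and no arrowhead at an endpoint of a line. It therefore has no arrowhead at a node of $R$, and is ribbonless. An *ancestral graph* is a summary graph in which no arc joins a node to one of its ancestors.

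*The $m$-separation criterion.* A path in a graph $F$ is *$m$-connecting given $Z$* if its colliders are in $\operatorname{An}_F(Z)$ and its non-colliders are outside $Z$. For disjoint sets $A,B,Z$, we write $A\perp_m B\mid Z$ if no such path joins a node of $A$ to a node of $B$. This makes sense in every loopless mixed graph [8]. In [6] the non-colliders must also avoid $A\cup B$; passing to a subpath shows that this gives the same relation.

*Stability.* Let $H$ have node set $N$, and let $M,C\subseteq N$ be disjoint. A graph $G$ on $N\setminus(M\cup C)$ represents $H$ after marginalisation over $M$ and conditioning on $C$ if, for all disjoint $A,B,C_1\subseteq N\setminus(M\cup C)$,

$$A\perp_m B\mid C_1\ \text{ in }G\quad\Longleftrightarrow\quad A\perp_m B\mid C\cup C_1\ \text{ in }H. \tag{2.1}$$

A class of graphs is *stable* if it contains such a $G$ for every $H$ in the class and all $M$ and $C$.

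## 3. Ribbonless graphs

### 3.1. Generating the graph

From now on, $H$ is a ribbonless graph with node set $N$, the sets $M,C\subseteq N$ are disjoint, and $K$ is an ancestral set of $H$ with

$$C\subseteq K\subseteq \operatorname{An}_H(C)\cup R.$$

With $K=\operatorname{An}_H(C)$, Algorithms 1–3 below are exactly those of [6]. Allowing a larger $K$ does not change the proofs, and we use this freedom only in Corollary 1.

**Algorithm 1.** $\alpha_{\mathrm{RG}}(H;M,C)$:

1. Starting from $H$, repeatedly add a missing endpoint-identical edge for a collider V with inner node in $K$, or for a non-collider V with inner node in $M$. When no edge can be added, call the graph $H^*$.
2. Delete the nodes of $M\cup C$ from $H^*$.

### 3.2. Stability of the generated graph

**Theorem 1** ([6, Theorem 2]). *For every ribbonless graph $H$, the graph $G=\alpha_{\mathrm{RG}}(H;M,C)$ satisfies (2.1).*

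*Open walks.* Fix $C_1\subseteq N\setminus(M\cup C)$ and put

$$Z=C\cup C_1,\qquad T=\operatorname{An}_H(Z)\cup R.$$

The set $T$ is ancestral in $H$ and contains $Z$, $K$ and $R$. Call a walk *open* if its colliders are in $T$ and its non-colliders are outside $Z$. We use this same $T$ in every graph that the algorithm produces.

The first lemma is the only place where we use that $H$ is ribbonless.

**Lemma 1.** *If two distinct nodes are joined by an open walk in $H$, then they are joined by an $m$-connecting path given $Z$ in $H$.*

The second lemma shows that the algorithm creates no connection.

**Lemma 2.** *Every graph $F$ that occurs in Algorithm 1, including the output, has the following properties.*

- (P1) *An edge of $F$ with a tail at a node $i\notin T$ is an arrow from $i$ to a descendant of $i$ in $H$.*
- (P2) *Two nodes joined by an open walk in $F$ are joined by an open walk in $H$.*

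The third lemma shows that it destroys none.

**Lemma 3.** *Suppose that $a,b\notin M\cup Z$ are joined by an $m$-connecting path given $Z$ in $H$. Then $\alpha_{\mathrm{RG}}(H;M,C)$ contains a path between $a$ and $b$ whose non-colliders are outside $C_1$. It also contains, for each collider on this path, a direction-preserving path from that collider to $C_1$, possibly of length zero, with no node in $K$.*

**Proof of Theorem 1.** Let $a\in A$ and $b\in B$. If they are $m$-connected given $Z$ in $H$, then by Lemma 3 they are $m$-connected given $C_1$ in $G$.

Conversely, let $\pi$ be an $m$-connecting path given $C_1$ between $a$ and $b$ in $G$. By (P1), no arrow of $G$ leads from outside $T$ into $T$, so $\operatorname{An}_G(C_1)\subseteq T$. Since $G$ has no node in $C$, the non-colliders of $\pi$ are outside $Z$. Hence $\pi$ is open. By (P2) and Lemma 1, $a$ and $b$ are $m$-connected given $Z$ in $H$. ∎

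## 4. Summary and ancestral graphs

### 4.1. Generating the graphs

**Algorithm 2.** $\alpha_{\mathrm{SG}}(H;M,C)$: Apply Algorithm 1. Then turn every arrowhead at a node of $K$ into a tail, merging edges that become identical.

**Algorithm 3.** $\alpha_{\mathrm{AG}}(H;M,C)$: Apply Algorithm 2. Then repeat step (a) as long as possible, and after that step (b).

- (a) Add a missing endpoint-identical edge for a V of the form $j\,{*}\!\!\to k\leftrightarrow i$ in which $k$ is an ancestor of $i$.
- (b) Replace an arc $j\leftrightarrow i$ in which $j$ is an ancestor of $i$ by the arrow $j\to i$.

Ancestors in (a) and (b) are taken in the current graph. Neither step changes the ancestor relation, because each new arrow points from a node to one of its descendants.

### 4.2. Stability of the generated graphs

The next result contains Theorems 4 and 6 of [6], where $H$ is assumed to be a summary graph and an ancestral graph, respectively.

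**Theorem 2.** *For every ribbonless graph $H$, both $\alpha_{\mathrm{SG}}(H;M,C)$ and $\alpha_{\mathrm{AG}}(H;M,C)$ satisfy (2.1).*

Since the three classes are nested, one choice of $K$ proves that all of them are stable.

**Corollary 1.** *For every ribbonless graph $H$ and disjoint $M,C\subseteq N$, some ancestral graph satisfies (2.1). Hence the classes of ribbonless, summary and ancestral graphs are stable.*

## 5. Discussion

*Why ribbonless graphs?* The hypothesis of Theorem 1 cannot be dropped. Let $H$ consist of $a\to v\leftarrow b$ and $v-w$, and take $M=\{v\}$ and $C=K=\varnothing$. Then $a\perp_m b\mid\varnothing$ in $H$, but the algorithm generates $a-w-b$.

*Why walks?* Lemma 1 of [6] asserts that every generated edge is endpoint-identical to an $m$-connecting *path* in $H$. This can fail. Let $H$ have the edges $i\to s$, $i\leftrightarrow s$ and $i\leftrightarrow j$, and take $M=\varnothing$, $C=\{s\}$ and $K=\{i,s\}$. The algorithm adds $s\leftrightarrow j$ and then $i\to j$, although the only path between $i$ and $j$ in $H$ is the arc. The new arrow stands for the walk $i\to s\leftrightarrow i\leftrightarrow j$. Our proof avoids this difficulty because it passes from a walk to a path only once, at the end, when the marks at the endpoints no longer matter.

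*What is not needed.* The paper [6] also states that each algorithm maps its own class into itself, that every graph in the class arises from a directed acyclic graph, and that two runs compose to one. We neither use nor reprove these separate statements.

## Appendix: Proofs

**Proof of Lemma 1.** Let $\omega$ be a shortest open walk in $H$ between the two nodes. Neither endpoint occurs twice, because subwalks of open walks are open.

Suppose that an inner node $v$ occurs twice, and cut out the stretch between two occurrences. The shorter walk is not open, and it can fail only at the cut. If $v$ is a non-collider there, then one of its two edges has a tail at $v$. In that case $v$ was a non-collider somewhere on $\omega$, so $v\notin Z$ and there is no failure. Hence $v$ is a collider at the cut and $v\notin T$. In particular, $\omega$ enters the first of the two occurrences through an arrowhead.

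Whenever $\omega$ enters an inner node outside $T$ through an arrowhead, it must leave through a tail. The leaving edge is an arrow, since all endpoints of lines are in $T$. Its head is again outside $T$, since $T$ is ancestral. By repetition, the whole stretch that was cut out is direction-preserving. Thus $v$ lies on a direction-preserving cycle, and $v\in R\subseteq T$, a contradiction.

So $\omega$ is a path. It has no collider in $R$: since $H$ is ribbonless, such a collider could be bypassed to give a shorter open walk. Its colliders therefore lie in $T\setminus R\subseteq\operatorname{An}_H(Z)$, and it is $m$-connecting given $Z$. ∎

**Proof of Lemma 2.** The graph $H$ has (P1), because all endpoints of lines are in $T$, and it trivially has (P2). Deleting nodes preserves both properties. So suppose that $F$ has both, and that an edge $e$ is added for a V $\langle i,k,j\rangle$.

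This V is open, because $K\subseteq T$ and $M\cap Z=\varnothing$. Substituting it for each use of $e$ turns an open walk in the new graph into an open walk in $F$. This gives (P2).

For (P1), suppose that $e$ has a tail at an endpoint outside $T$, say $i$. By (P1) for $F$, the first edge of the V is $i\to k$, where $k$ is a descendant of $i$ in $H$. Hence $k\notin T$, and so $k\notin K$. The V is therefore a non-collider, and its second edge has a tail at $k$. By (P1) again, that edge is $k\to j$, where $j$ is a descendant of $k$ in $H$. So $e$ is an arrow from $i$ to a descendant of $i$ in $H$. ∎

**Proof of Lemma 3.** Call a path between $a$ and $b$ in $H^*$ *admissible* if its colliders are in $\operatorname{An}_H(Z)$ and its non-colliders are outside $Z$. The given path is admissible. Among the admissible paths with fewest nodes in $M$, let $\pi$ be a shortest one. It has no collider in $K$ and no non-collider in $M$, since either could be bypassed in $H^*$. In particular, $\pi$ avoids $C$, as $C\subseteq K\cap Z$.

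Let $v$ be a collider on $\pi$, and take a direction-preserving path in $H$ from $v$ to $Z$. Since $v\notin K$ and $K$ is ancestral, this path avoids $K$, and so it ends in $C_1$. Bypass its inner nodes in $M$. We obtain a direction-preserving path $\delta_v$ in $H^*$ from $v$ to $C_1$. Its nodes lie in $\operatorname{An}_H(Z)\setminus K$, and none of them except possibly $v$ is in $M$.

Suppose that $v\in M$. Then $\delta_v$ begins with an arrow $v\to d$, where $d\in\operatorname{An}_H(Z)\setminus M$. Let $p\,{*}\!\!\to v\leftarrow\!\!{*}\,q$ be the V of $\pi$ at $v$. If $p\ne d$, then $p\,{*}\!\!\to v\to d$ is a non-collider V with inner node in $M$, so $H^*$ contains an endpoint-identical edge $p\,{*}\!\!\to d$. The same holds for $q$. We modify $\pi$ as follows.

- If $d$ is not on $\pi$, replace $p\,{*}\!\!\to v\leftarrow\!\!{*}\,q$ by $p\,{*}\!\!\to d\leftarrow\!\!{*}\,q$.
- If $d$ is on $\pi$, assume by symmetry that it is on the same side of $v$ as $q$. Replace the stretch from $p$ to $d$ by the edge $p\,{*}\!\!\to d$.

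The result is a path, and only the status of $d$ needs checking. It is allowed as an endpoint or as a collider. If it is a non-collider, then we are in the second case, and the edge of $\pi$ retained at $d$ has a tail there. So $d$ was already a non-collider on $\pi$, and $d\notin Z$. The new path is thus admissible and has fewer nodes in $M$, a contradiction.

Hence $\pi$ and all the paths $\delta_v$ avoid $M\cup C$, and they survive step 2 of the algorithm. ∎

**Proof of Theorem 2.** We first show that (P1) and (P2) survive the additional steps. We make one change at a time, to a graph $F$ that has both properties.

Suppose that an arrowhead at a node of $T$ becomes a tail. This covers Algorithm 2, and step (b) when $j\in T$. Property (P1) persists, because the new tail is in $T$ and the edges to which (P1) applies have both ends outside $T$. Restoring the arrowhead on an open walk can only turn a non-collider in $T$ into a collider, so (P2) persists as well.

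In the remaining cases, a new edge with a tail is an arrow from $j$ to a descendant of $j$ in $F$. If $j\notin T$, this is also a descendant in $H$ by (P1), so (P1) persists. For (P2), it suffices to find an open walk in $F$ that is endpoint-identical to the new edge:

- in step (a) with $k\in T$, take $j\,{*}\!\!\to k\leftrightarrow i$;
- in step (a) with $k\notin T$, take $j\,{*}\!\!\to k\to\cdots\to i$;
- in step (b) with $j\notin T$, take $j\to\cdots\to i$.

The last two walks are open because, by (P1), a direction-preserving path that starts outside $T$ stays outside $T$, and hence outside $Z$. As in the proof of Theorem 1, it follows that nodes $m$-connected given $C_1$ in either output are $m$-connected given $Z$ in $H$.

Conversely, let $a\in A$ and $b\in B$ be $m$-connected given $Z$ in $H$, and take the path from Lemma 3. Its colliders and their direction-preserving paths to $C_1$ avoid $K$, so it remains $m$-connecting given $C_1$ after Algorithm 2. Step (a) only adds edges. When step (a) is finished, take a shortest $m$-connecting path given $C_1$ between $a$ and $b$. It contains no V of the form $j\,{*}\!\!\to k\leftrightarrow i$ with $k$ an ancestor of $i$, since this could be bypassed. So step (b) removes no arrowhead at a collider of this path. Step (b) also preserves ancestors, so the path remains $m$-connecting. ∎

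**Proof of Corollary 1.** Take $K=\operatorname{An}_H(C)\cup R$ and $G=\alpha_{\mathrm{AG}}(H;M,C)$. By Theorem 2, $G$ satisfies (2.1). The proof of that theorem, with $C_1=\varnothing$, shows that $G$ has (P1) with $T=K$.

No arrowhead of $G$ points to a node of $K$: Algorithm 2 removes all such arrowheads, and the later steps place arrowheads only at nodes that already have one. By (P1), both endpoints of every line are in $K$, so no arrowhead meets a line.

A direction-preserving cycle in $G$ would avoid $K$. By (P1), its nodes would then lie on direction-preserving cycles of $H$, and hence in $R\subseteq K$, which is impossible. Finally, step (b) leaves no arc between a node and one of its ancestors. Thus $G$ is an ancestral graph, and so it belongs to all three classes. ∎
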